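# Comparing heavy-tailed and Gaussian estimation for arbitrary parameter sets and metric losses

Claude

*Autonomous unpublished manuscript*

## Summary

Robust estimators that match Gaussian rates have been constructed one problem at a time. We prove a comparison that covers every parameter set and every metric loss. Consider independent copies of a vector in $\mathbb R^d$ whose covariance matrix is at most the identity. Its mean lies in an arbitrary set, and the target is an arbitrary function of the mean with values in a metric space. Suppose that $m$ Gaussian observations with identity covariance give error $r$ with probability $1-\delta$, where $\delta\le1/16$. Then $C\{m\log^2(2d)+d+\log(1/\delta)\}$ heavy-tailed observations give error $4r$ with the same probability. The additive term $d$ falls to $\log d$ when the coordinates are independent.

For metrics bounded by one, and with $\log^2(d/\delta)$ in place of $\log^2(2d)$, the whole risk function of any Gaussian estimator is attained up to a factor of two and an additive $\delta$. The factor of two is optimal. We give versions for infinite variance and contamination, at a higher Gaussian noise level, and for covariance and precision matrices, under a variance bound on quadratic forms. The results concern existence of estimators, not efficient computation.

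*Some key words:* Coupling; Covariance matrix; Heavy tail; Minimax risk; Mutual information; Pilot estimator.

## 1. Introduction

Much of high-dimensional theory is developed for Gaussian or sub-Gaussian data, and it is natural to ask how much survives when only a few moments exist. Avella-Medina et al. (2018) studied this question for sparse covariance and precision matrices. They isolated the properties of the sample covariance matrix that two standard procedures use, and constructed robust pilot estimators having those properties. This approach needs new work for each problem. For precision matrices the required property already involves the unknown parameter, and when the matrix $\ell_1$-norm diverges they verify it under a further assumption on truncation bias.

The wider literature also proceeds by cases. Sub-Gaussian estimators are known for a scalar mean (Catoni, 2012; Devroye et al., 2016), for a vector mean under Euclidean loss (Lugosi & Mendelson, 2019a), and for several structured matrix problems (Ke et al., 2019). For general norms, Lugosi & Mendelson (2019b) use the expected error of the sample mean as a benchmark. Bartl & Mendelson (2025) reach the Gaussian mean width, under a fourth-moment equivalence and approximate knowledge of $L_2$ distances. Aden-Ali et al. (2026) determine the minimax risk in $\ell_p$ norms, Peng et al. (2026) treat star-shaped constraints under Euclidean loss, and Koltchinskii & Li (2023) treat smooth real functionals. Each of these results uses the geometry of its parameter set, target or loss.

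We show that no such geometry is needed. Fix a set $\Theta\subset\mathbb R^d$ and a map $\psi$ from $\Theta$ to a metric space. Let $N(r,\delta)$ be the smallest sample size at which $\psi(\mu)$ can be estimated within distance $r$ with probability $1-\delta$, uniformly over distributions with mean $\mu\in\Theta$ and covariance at most $I_d$. Let $N_{\rm G}(r,\delta)$ be the same quantity for the Gaussian distributions with covariance $I_d$ alone. Theorem 3 implies that, for $\delta\le1/16$ and an absolute constant $C$,

$$
N_{\rm G}(4r,\delta)\le N(4r,\delta)\le C\{N_{\rm G}(r,\delta)\log^2(2d)+d+\log(1/\delta)\}.\tag{1}
$$

The set need not be convex, the map need not be continuous, and the Gaussian rate need not be known. To our knowledge, no comparison of this generality was previously available.

One cannot obtain (1) by turning the data into an approximately Gaussian vector; Proposition 1 rules this out. Instead we let the parameter move along a Markov chain, until the data account for almost all of the dependence between its first and last states. The chain is built so that a single random vector is an exact Gaussian observation of both states. A Gaussian estimator applied to that vector is close to both, and hence they are close to each other.

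Throughout, $\|\cdot\|$ is the Euclidean norm, $D$ is the Kullback–Leibler divergence and $I(\cdot\,;\cdot)$ is mutual information. The Hellinger distance is defined by $H^2(P,Q)=\sum_x\{P(x)^{1/2}-Q(x)^{1/2}\}^2$. Thus $H^2$ is jointly convex, is at most $D$, and is at most twice the total variation distance. Estimators may be randomized.

## 2. Extending the reach of a Gaussian estimator

A problem consists of a set $\Theta\subset\mathbb R^d$, a metric space $(\mathcal M,\rho)$ and a map $\psi:\Theta\to\mathcal M$. The benchmark is an arbitrary estimator $f(Y)\in\mathcal M$ based on

$$
Y\sim N(\mu,m^{-1}I_d),\qquad \mu\in\Theta,
$$

where $m>0$. We assume only that $\rho\{f(\cdot),z\}$ is measurable for every $z\in\mathcal M$. By sufficiency, this includes every estimator based on $m$ observations from $N(\mu,I_d)$.

We first show that the benchmark cannot be reproduced exactly, even from a polynomially larger sample.

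**Proposition 1.** *There is an absolute constant $C$ with the following property. Let $m\ge1$, $\delta\in(0,1/2)$, $d\ge C\log(1/\delta)$ and $n\le C^{-1}\delta m\{d/\log(1/\delta)\}^{1/2}$. Then there is a problem for which:*

(i) *some $f(Y)$ has error at most $1$ with probability at least $1-\delta$, for every $\mu\in\Theta$;*

(ii) *every estimator based on $n$ observations has error $2$ with probability at least $1-\delta$, under some distribution with mean in $\Theta$ and independent coordinates of variance at most one.*

We therefore allow a factor of two. We seek estimators $\hat\mu$, taking countably many values in $\Theta$, such that

$$
E\rho\{\psi(\hat\mu),\psi(\mu)\}\le2E\rho\{f(Y),\psi(\mu)\}+\delta\tag{2}
$$

when $\rho\le1$, or such that, for a given $r\ge0$,

$$
\mathrm{pr}[\rho\{\psi(\hat\mu),\psi(\mu)\}>2r]\le2\,\mathrm{pr}[\rho\{f(Y),\psi(\mu)\}>r]+\delta.\tag{3}
$$

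Both sides are evaluated at the same $\mu$, so (2) carries over oracle inequalities and adaptive rates as well as minimax rates.

Our general results need one condition. Let $\{P_\theta\}$ be a family of distributions on a countable set, with parameters $\mu_\theta\in\Theta$. For a finitely supported prior $\pi$, write $P_\pi=\sum_\theta\pi_\theta P_\theta$ and $\mu_\pi=\sum_\theta\pi_\theta\mu_\theta$.

*Condition* 1. There are constants $\sigma>0$ and $\tau\ge0$ such that, for all finitely supported $\pi$ and $\pi'$,

$$
\|\mu_\pi-\mu_{\pi'}\|^2\le\sigma^2H^2(P_\pi,P_{\pi'})+\tau^2 .
$$

This bounds the Hellinger modulus that Donoho & Liu (1991) used to study a single linear functional. The next two theorems show that it controls all metric estimation problems about $\mu$. In both, $\hat\mu$ is based on $n$ independent observations from $P_\theta$, and $\mu=\mu_\theta$.

**Theorem 1.** *Suppose that Condition 1 holds. Let $\delta\in(0,1/2]$ and $L=\lceil\log_2(16d/\delta^2)\rceil$, and assume that*

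$$
n\ge3\sigma^2mL^2+\log(4/\delta),\qquad mL\tau^2\le\delta^2/8 .
$$

*If $\rho\le1$, there is an estimator satisfying (2) for all $\theta$. For any $\rho$ and $r$, there is an estimator satisfying (3) for all $\theta$.*

For very small $\delta$, the factor $L^2$ is costly. Its dependence on $\delta$ can be removed by doubling the radius again.

**Theorem 2.** *Suppose that Condition 1 holds with $\tau=0$, and that for some $\delta\in(0,1/16]$,*

$$
\sup_{\mu\in\Theta}\mathrm{pr}[\rho\{f(Y),\psi(\mu)\}>r]\le\delta.\tag{4}
$$

*If $n\ge C\{\sigma^2m\log^2(2d)+\log(1/\delta)\}$, where $C$ is an absolute constant, there is an estimator with $\mathrm{pr}[\rho\{\psi(\hat\mu),\psi(\mu)\}>4r]\le\delta/2$ for all $\theta$.*

## 3. Finite variance

Let $X_1,\ldots,X_n$ be independent copies of $X\in\mathbb R^d$, with mean $\mu\in\Theta$. Partition the coordinates into $J$ known blocks, and write $z^{(j)}$ for the $j$th block of a vector $z$.

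*Condition* 2. The blocks $X^{(1)},\ldots,X^{(J)}$ are independent, and each has covariance matrix at most the identity.

The choice $J=1$ imposes no independence among coordinates. A known positive-definite bound on the covariance can replace the identity after a linear transformation.

*Condition* 3. There are nonempty finite sets $\mathcal N_j$ of unit vectors, with $\log\sum_j|\mathcal N_j|\le K$, such that

$$
\|z^{(j)}\|\le c_0\max_{w\in\mathcal N_j}|w^{\rm T}z^{(j)}|\qquad(z\in\Theta-\Theta;\ j=1,\ldots,J).
$$

Condition 3 serves to define $K$ and does not restrict $\Theta$. The unit sphere of $\mathbb R^k$ has a $1/2$-net of size at most $5^k$, so with $c_0=2$ we may take:

- $K=d\log5$, for $J=1$ and any $\Theta$;
- $K=\log d$, for $J=d$ and any $\Theta$;
- $K=2S\log(5d)$, for $J=1$ and any set of vectors with at most $S$ nonzero coordinates.

**Theorem 3.** *Suppose that Condition 3 holds. There is a constant $C$, depending only on $c_0$, such that the following statements hold uniformly over distributions that satisfy Condition 2 and have mean in $\Theta$.*

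(i) *Let $\delta\in(0,1/2]$ and $n\ge C\{m\log^2(d/\delta)+K+\log(1/\delta)\}$. If $\rho\le1$, some estimator satisfies (2). For any $\rho$ and $r$, some estimator satisfies (3).*

(ii) *Let (4) hold with $\delta\in(0,1/16]$, and let $n\ge C\{m\log^2(2d)+K+\log(1/\delta)\}$. Then some estimator satisfies*

$$
\mathrm{pr}[\rho\{\psi(\hat\mu),\psi(\mu)\}>4r]\le\delta .
$$

Part (ii) gives the upper bound in (1). The lower bound holds because the Gaussian distributions belong to the model. With independent coordinates, the dimension enters only through its logarithm. Letting $d\to\infty$ in Proposition 1, with $\delta$ arbitrarily small, shows that neither the factor 2 in (2) nor the radius $2r$ in (3) can be reduced in part (i).

A pilot estimator appears in the proof, but it only has to locate each block of the mean within a constant distance. The term $K$ pays for this.

## 4. Infinite variance and contamination

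The term $\tau$ in Condition 1 accommodates weaker assumptions.

**Theorem 4.** *Suppose that Condition 3 holds with $J=1$. Let $\alpha\in(1,2]$, $\varepsilon\in[0,1/8]$ and $\delta\in(0,1/2]$. Suppose that the observations are independent, with a common law within total variation distance $\varepsilon$ of the law of a vector $X$ satisfying*

$$
E(X)=\mu\in\Theta,\qquad\sup_{\|w\|=1}E|w^{\rm T}(X-\mu)|^\alpha\le1 .
$$

*There is a constant $C$, depending only on $c_0$, such that the conclusions of Theorem 3(i) hold uniformly over this model whenever $n\ge C\{K+\log(1/\delta)\}$ and*

$$
m^{-1/2}\ge\frac{C\log^{1/2}(d/\delta)}{\delta}\left\{\varepsilon+\frac{\log(d/\delta)}n\right\}^{1-1/\alpha}.\tag{5}
$$

For fixed $\delta$ and $\varepsilon=0$, the noise level in (5) is $n^{-(1-1/\alpha)}$ up to logarithms of $d$. This exponent cannot be improved even for a scalar mean (Devroye et al., 2016).

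## 5. Covariance and precision matrices

Let $X\in\mathbb R^p$ have mean zero and covariance matrix $\Sigma$ in a class $\mathcal U$. Suppose that, for a known $v$ and all symmetric matrices $A$,

$$
\mathrm{var}(X^{\rm T}AX)\le v^2\|A\|_{\rm F}^2,\tag{6}
$$

where $\|\cdot\|_{\rm F}$ is the Frobenius norm. This is stronger than an entrywise kurtosis bound, but involves only fourth moments. It holds if $X=\Sigma^{1/2}Z$, where $\Sigma$ has bounded eigenvalues and $Z$ has independent standardized coordinates with bounded fourth moments.

The benchmark is now $Y=\Sigma+vm^{-1/2}G$, where $G$ is standard Gaussian in the Euclidean space of symmetric matrices.

**Corollary 1.** *Under (6), the conclusions of Theorem 3 hold for every map $\psi$ from $\mathcal U$ to a metric space, with $d=p(p+1)/2$ and:*

(a) *$K=p^2\log5$, for arbitrary $\mathcal U$;*

(b) *$K=2S\log(5p^2)$, if every $\Sigma\in\mathcal U$ differs from a fixed matrix in at most $S$ entries;*

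(c) *$K=2S\log(5p^2)$ and $C$ depending on $M$, if every $\Sigma\in\mathcal U$ has eigenvalues in $[M^{-1},M]$ and $\Sigma^{-1}$ differs from a fixed matrix in at most $S$ entries.*

The target may be a precision matrix in spectral norm, an eigenspace, a spectrum or a graph. The estimate of $\Sigma$ lies in $\mathcal U$, so it inherits the definiteness and sparsity constraints of that class.

In this setting, conditions on a pilot no longer need to be verified. Suppose that a procedure has error at most $r$ whenever its input $\tilde\Sigma$ satisfies

$$
\max_{A\in\mathcal A_\Sigma}|\mathrm{tr}\{A(\tilde\Sigma-\Sigma)\}|\le t .\tag{7}
$$

Here $\mathcal A_\Sigma$ consists of at most $k$ matrices of Frobenius norm at most one, and may depend arbitrarily on the unknown $\Sigma$. The entrywise bounds on $\tilde\Sigma-\Sigma$ and $\tilde\Sigma\Sigma^{-1}-I_p$ used by Avella-Medina et al. (2018) have this form after rescaling. A union bound gives (4) with $m=2v^2t^{-2}\log(2k/\delta)$. At the sample size in Theorem 3(ii), the corollary then gives error $4r$, and no pilot satisfying (7) has to be constructed.

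## 6. Proofs

### 6·1. A coupling

Assume Condition 1. It implies that the set $\Theta_0=\{\mu_\theta\}$ is bounded.

Fix a prior $\pi$ on finitely many indices $\theta$, allowing several indices to share the same pair $(P_\theta,\mu_\theta)$. For Theorem 2 we need slightly perturbed data. We therefore attach to each index a law $Q_\theta$ for an infinite sequence of observations, with

$$
D(Q_\theta\,\|\,P_\theta^\infty)\le\kappa .
$$

Independent sampling corresponds to $\kappa=0$.

A record $F$ is an initial segment of the sequence, divided into a fixed number of consecutive batches. Call $(\theta,F)$ *regular* if it has the following law: $\theta\sim\pi$, the sequence has law $Q_\theta$, and the batch sizes are independent Poisson variables, independent of $\theta$ and of the sequence. The empty record is allowed.

The first lemma is an approximate form of the less noisy ordering of channels. Its proof exchanges one kind of observation for another in small steps, as in the comparison with erasure channels of Polyanskiy & Wu (2017). Related comparisons for testing appear in Ben-David & Blais (2020) and Kunisky (2021).

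**Lemma 1.** *Let $(\theta,F)$ be regular, and let $U$ be any finitely valued variable on the same probability space. Given $(U,\theta,F)$, draw independently $Y\sim N(\mu_\theta,s^{-1}I_d)$ and a batch $B$ that continues $F$ under $Q_\theta$. Let the size of $B$ be Poisson with mean $\lambda=3\sigma^2s/2$. Then*

$$
I(U;Y\mid F)\le I(U;B\mid F)+\xi,\qquad\xi=2\kappa+s\tau^2/2 .
$$

*Proof.* Let $Z_1,Z_2,\ldots$ be the continuation of $F$. Put $Y_b=b^{1/2}\mu_\theta+G$, with $G$ an independent standard Gaussian vector, and define

$$
I_k(b)=I(U;Z_1,\ldots,Z_k,Y_b\mid F),\qquad\mathcal G=(F,Z_1,\ldots,Z_k,Y_b).
$$

Let $\pi_0$ and $\pi_1$ be the conditional laws of $\theta$ given $\mathcal G$ and given $(\mathcal G,U)$.

For a bounded random vector $V$ independent of $G$, Guo et al. (2005) show that

$$
\frac{\rm d}{{\rm d}b}I(V;b^{1/2}V+G)=\tfrac12E\|V-E(V\mid b^{1/2}V+G)\|^2 .
$$

With $\mathcal C=(F,Z_1,\ldots,Z_k)$, we have $I(U;Y_b\mid\mathcal C)=I(\mu_\theta;Y_b\mid\mathcal C)-I(\mu_\theta;Y_b\mid\mathcal C,U)$. Differentiating both terms and using orthogonality of conditional expectations gives

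$$
I_k'(b)=\tfrac12E\|\mu_{\pi_1}-\mu_{\pi_0}\|^2 .\tag{8}
$$

Let $\tilde P_\theta$ be the conditional law of $Z_{k+1}$ given $(\theta,\mathcal C)$, and put $\kappa_k=ED(\tilde P_\theta\,\|\,P_\theta)$. Regularity and the chain rule give $\sum_k\kappa_k\le\kappa$. Since $H^2$ is jointly convex and at most $D$,

$$
EH^2(P_{\pi_i},\tilde P_{\pi_i})\le\kappa_k\qquad(i=0,1),
$$

$$
EH^2(\tilde P_{\pi_1},\tilde P_{\pi_0})\le I(U;Z_{k+1}\mid\mathcal G)=I_{k+1}(b)-I_k(b).
$$

Condition 1, the triangle inequality for $H$ and (8) now yield

$$
2I_k'(b)\le3\sigma^2\{I_{k+1}(b)-I_k(b)+2\kappa_k\}+\tau^2 .\tag{9}
$$

Write $p_k(a)=e^{-a}a^k/k!$ and $\Psi(t)=\sum_kp_k(\lambda t)I_k\{s(1-t)\}$. Then $\Psi(0)=I(U;Y\mid F)$ and $\Psi(1)=I(U;B\mid F)$. The functions $I_k$ and $I_k'$ are uniformly bounded, so we may differentiate term by term. With $b=s(1-t)$, inequality (9) gives

$$
\Psi'(t)=\sum_kp_k(\lambda t)\big[\lambda\{I_{k+1}(b)-I_k(b)\}-sI_k'(b)\big]\ge-2\lambda\sum_kp_k(\lambda t)\kappa_k-s\tau^2/2 .
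$$

Integrate over $[0,1]$ and use $\lambda\int_0^1p_k(\lambda t)\,{\rm d}t\le1$. □

The next lemma is the main step. Its resampling move is the Gibbs step of the proximal sampler (Lee et al., 2021). Identity (11) is a forward–backward decomposition of the kind used by Lyons & Zheng (1988) and Naor et al. (2006). The choice between conditioning and mixing resembles the entropy decrement of Gowers et al. (2025).

**Lemma 2.** *For every $m>0$ and integer $L\ge1$, there are random variables $(U,\theta,F,W)$ such that:*

(a) *$(\theta,F)$ is regular, $F$ has expected length at most $3\sigma^2mL^2/2$, and $U$ has the same law as $\mu_\theta$;*

(b) *the law of $W$ given $U$ is $N(U,m^{-1}I_d)$, and its law given $\theta$ is $N(\mu_\theta,m^{-1}I_d)$;*

(c) *$I(U;\theta\mid F)\le2^{-L}d+2\kappa+mL\tau^2/2$.*

*Proof.* Put $s=mL$, and define $\lambda$ and $\xi$ as in Lemma 1. Start from $\theta_0\sim\pi$ and an empty record, and set $U=\mu_{\theta_0}$. We update the state $(\theta,F)$ by two kinds of step, each using fresh randomness.

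A *sampling step* keeps $\theta$ and appends to $F$ a batch $B$ as in Lemma 1.

A *resampling step* keeps $F$ and draws $Y\sim N(\mu_\theta,s^{-1}I_d)$. It then replaces $\theta$ by a fresh draw $\theta'$ from the conditional law of $\theta$ given $(F,Y)$.

The triples $(\theta',F,Y)$ and $(\theta,F,Y)$ have the same law, so both steps preserve regularity.

Let $h=I(U;\theta\mid F)$ and $g=I(U;Y\mid F)$ before a step, and let $h'$ be the value of $h$ afterwards. For a resampling step, data processing gives $h'\le g$. For a sampling step, $B$ is independent of $U$ given $(\theta,F)$, so the chain rule and Lemma 1 give

$$
h'=h-I(U;B\mid F)\le h-g+\xi .
$$

One of the two steps therefore achieves

$$
h'\le\min(g,\,h-g+\xi)\le(h+\xi)/2 .\tag{10}
$$

The choice depends on joint laws and not on realized values, so the schedule of steps is deterministic.

Begin with a resampling step, using an observation $Y_1$ and producing $\theta_1$. Follow it by a sampling step. Let $Y$ be a fresh Gaussian observation of $\mu_{\theta_1}$ with variance $s^{-1}I_d$. After these two steps,

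$$
h\le I(U;\theta_1)-I(U;Y)+\xi=I(U;\theta_1\mid Y)+\xi\le I(Y_1;\theta_1\mid Y)+\xi .
$$

The last inequality holds because $U$ is independent of $(\theta_1,Y)$ given $Y_1$. Given $\theta_1$, the vectors $Y_1$ and $Y$ are independent with law $N(\mu_{\theta_1},s^{-1}I_d)$. The conditional differential entropy of $Y_1$ given $Y$ is at most the entropy of $Y_1-Y\sim N(0,2s^{-1}I_d)$. Hence

$$
I(Y_1;\theta_1\mid Y)\le(d/2)\log2\le d/2 .
$$

Now take $L-1$ further steps, each satisfying (10), and let $(\theta,F)$ be the final state. Then $h\le2^{-L}d+\xi$, which is (c). There are at most $L$ steps of each kind, so (a) holds.

To prove (b), suppose that there are $k\le L$ resampling steps. At the $j$th of them, let $Y_j$ be the Gaussian observation, and let $\mu_{j-1}$ and $\mu_j$ be the parameter vectors before and after. Thus $\mu_0=U$ and $\mu_k=\mu_\theta$. Put

$$
G_j=Y_j-\mu_{j-1},\qquad G_j'=Y_j-\mu_j .
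$$

Summing $\mu_j-\mu_{j-1}=G_j-G_j'$ gives

$$
U+\sum_{j=1}^kG_j=\mu_\theta+\sum_{j=1}^kG_j' .\tag{11}
$$

By construction, $U,G_1,\ldots,G_k$ are independent and $G_j\sim N(0,s^{-1}I_d)$.

The equality in law of the two triples shows that $G_j'\sim N(0,s^{-1}I_d)$, independently of the state just after that step. All later variables are functions of this state and fresh randomness. Consequently $G_j'$ is independent of $(G_{j+1}',\ldots,G_k',\theta)$. This holds for every $j$, so $G_1',\ldots,G_k',\theta$ are independent.

Add to both sides of (11) one independent vector with law $N\{0,(L-k)s^{-1}I_d\}$, and call the result $W$. Since $L/s=1/m$, (b) follows. □

We also use three standard facts. First, a Poisson variable $T$ with mean $\Lambda$ satisfies

$$
\mathrm{pr}(T>n)\le\exp\{(e-1)\Lambda-n\}\le\exp(2\Lambda-n),\tag{12}
$$

and so does a binomial variable with that mean. Second, the total variation distance between $N(\mu,m^{-1}I_d)$ and $N(\nu,m^{-1}I_d)$ is at most $m^{1/2}\|\mu-\nu\|/2$. The third is the following form of the minimax theorem.

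**Lemma 3.** *Let $\mathcal Q$ be the set of Markov kernels from a countable set to a finite set, with the topology of pointwise convergence. Let $g_\theta$ be continuous convex functions on $\mathcal Q$. Suppose that for every finitely supported $\pi$, some $q\in\mathcal Q$ has $\sum_\theta\pi_\theta g_\theta(q)\le0$. Then some $q\in\mathcal Q$ has $g_\theta(q)\le0$ for all $\theta$.*

*Proof.* The set $\mathcal Q$ is compact and convex. For finitely many indices, the claim is the minimax theorem (Sion, 1958). The closed sets $\{q:g_\theta(q)\le0\}$ thus have the finite intersection property. □

In each application below, continuity follows from dominated convergence.

### 6·2. The results of § 2

*Proof of Proposition* 1. The construction adapts an approximate recovery problem from query complexity (Gavinsky et al., 2019). Put

$$
\eta=\{128\log(2/\delta)/d\}^{1/2},\qquad a=\eta m^{-1/2},\qquad t=d\eta/4 .
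$$

For large $C$, we have $\eta\le1$ and $8n\eta/m\le\delta/2$.

Let $\Theta=\{ab:b\in\{-1,1\}^d\}$, and let $\mathcal M$ consist of two copies of $\{-1,1\}^d$. A point $b$ of the first copy and a point $c$ of the second are at distance 1 if $b^{\rm T}c\ge t$. All other pairs of distinct points are at distance 2. This defines a metric. Let $\psi(ab)$ be the point $b$ of the first copy.

Take $f(Y)$ to be the sign vector of $Y$, in the second copy. Since $E\{b_j\,\mathrm{sgn}(Y_j)\}=2\Phi(\eta)-1\ge\eta/2$, Hoeffding's inequality bounds the failure probability by $\exp(-d\eta^2/32)\le\delta$. This proves (i).

For (ii), let $b$ be uniformly distributed. Given $b$, let the coordinates of $X$ be independent, the $j$th being $b_j/a$ with probability $a^2$ and zero otherwise. The mean is $ab$ and the variances are at most one.

The sample reveals at most $dna^2$ signs in expectation, so it reveals $t/2$ or more with probability at most $8n\eta/m\le\delta/2$. Given the sample, the other signs are independent and uniform. For any estimated sign vector $c$, they contribute $t/2$ or more to $b^{\rm T}c$ with probability at most $\exp\{-t^2/(8d)\}=\delta/2$. An output in either copy has error less than 2 only if $b^{\rm T}c\ge t$. Thus the success probability, averaged over $b$, is at most $\delta$. □

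*Proof of Theorem* 1. For (2), define

$$
\ell(\nu,\mu)=\rho\{\psi(\nu),\psi(\mu)\},\qquad a(\mu,y)=\rho\{f(y),\psi(\mu)\}.
$$

For (3), replace these by the indicators that they exceed $2r$ and $r$, respectively. If $f$ is randomized, average $a$ over its randomization. In each case both functions take values in $[0,1]$, and the triangle inequality gives

$$
\ell(\nu,\mu)\le a(\nu,y)+a(\mu,y)\qquad(y\in\mathbb R^d).\tag{13}
$$

Let $R(\mu)=Ea(\mu,Y)$ be the Gaussian risk at $\mu$.

Partition $\Theta_0$ into finitely many cells of diameter at most $\delta/(2m^{1/2})$. In each cell, choose a representative at which $R$ is within $\delta/4$ of its infimum over the cell. Our estimator will take values among these representatives.

Fix a finitely supported prior, and apply Lemma 2 with $\kappa=0$. Let $U'$ be the representative of the cell containing $U$. Evaluating (13) at $y=W$ and using parts (a) and (b) of the lemma, we obtain

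$$
E\ell(U',\mu_\theta)\le ER(U')+\delta/4+ER(\mu_\theta)\le2ER(\mu_\theta)+\delta/2 .
$$

Let $\hat\mu$ be a fresh draw from the conditional law of $U'$ given $F$. By part (c), $I(U';\theta\mid F)\le\delta^2/8$. Pinsker's inequality shows that the laws of $(\hat\mu,\theta,F)$ and $(U',\theta,F)$ are within total variation distance $\delta/4$.

Since $(\theta,F)$ is regular, the statistician can form $F$ from the sample by generating the batch sizes. By (12), more than $n$ observations are needed with probability at most $\delta/4$; in that case we output any representative. The resulting estimator has Bayes risk at most $2ER(\mu_\theta)+\delta$.

Finally, apply Lemma 3 with $g_\theta(q)$ equal to the risk of $q$ at $\theta$ minus $2R(\mu_\theta)+\delta$. □

*Proof of Theorem* 2. We first produce a list of candidates, and then test them on new observations. Put

$$
\kappa=\log(8/\delta),\quad\gamma=e^{-48\kappa},\quad L=\lceil\log_2(2d)\rceil,\quad n_1=\lceil3\sigma^2mL^2\rceil+4 .
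$$

Let $A\subset\Theta_0$ be a finite net of mesh $1/(16m^{1/2})$, and define

$$
A_\theta=\{\nu\in A:\rho(\psi(\nu),\psi(\mu_\theta))\le2r\}.
$$

Enlarge the index set to all pairs $(\theta,Q)$, where $Q$ is a law for $n_1$ observations with $D(Q\,\|\,P_\theta^{n_1})\le\kappa$. Extend each $Q$ by independent observations from $P_\theta$. Fix a finitely supported prior on these pairs and apply Lemma 2. Let $U'$ be the point of $A$ nearest to $U$, and let $q_F$ be its conditional law given $F$. By (4), (13) and part (b) of the lemma,

$$
\mathrm{pr}(U'\notin A_\theta)\le2\delta+1/32\le5/32 .
$$

The divergence between Bernoulli laws with parameters $u$ and $u'$ is at least $u\log(1/u')-\log2$. Apply this conditionally on $F$ and the index, to the event $U'\in A_\theta$. Data processing and part (c) give

$$
E\big[\mathbb 1(U'\in A_\theta)\log\{1/q_F(A_\theta)\}\big]\le1/2+2\kappa+\log2\le3\kappa .
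$$

Hence $\mathrm{pr}\{U'\in A_\theta,\ q_F(A_\theta)<\gamma\}\le1/16$. By (12), $F$ has more than $n_1$ observations with probability at most $1/32$. So with probability at least $3/4$, the record is available and $q_F(A_\theta)\ge\gamma$.

Let $\phi(x)=\min(1,x/\gamma)$, which is concave. Average $q_F$ over the batch sizes, defining it arbitrarily when the record is unavailable. This gives a kernel $q$ from the $n_1$ observations to $A$, with $E\phi\{q(A_\theta)\}\ge3/4$ under the prior. By Lemma 3, a single kernel $q$ satisfies

$$
E_Q\,\phi\{q(A_\theta)\}\ge3/4\qquad\text{for all }(\theta,Q).\tag{14}
$$

Suppose that the event $\{q(A_\theta)<\gamma/2\}$ had probability at least $e^{-\kappa}$ under $P_\theta^{n_1}$. Conditioning on it would give an admissible $Q$ that violates (14). Its probability is therefore less than $e^{-\kappa}$.

Draw $\lceil2\kappa/\gamma\rceil\le e^{50\kappa}\le\delta^{-100}$ candidates independently from $q$. With probability at least $1-2e^{-\kappa}=1-\delta/4$, one of them belongs to $A_\theta$.

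For a fixed $\nu\in A$, consider testing

$$
\rho\{\psi(\nu),\psi(\mu_\theta)\}\le2r\quad\text{against}\quad\rho\{\psi(\nu),\psi(\mu_\theta)\}>4r .
$$

The Gaussian test that accepts when $\rho\{\psi(\nu),f(Y)\}\le3r$ has both error probabilities at most $\delta$. A majority vote of 1000 independent copies has error probabilities at most $(4\delta)^{500}\le\beta=\delta^{250}$. By sufficiency, the same is attainable from one observation $Y'\sim N\{\mu_\theta,(1000m)^{-1}I_d\}$.

Fix a finitely supported prior on the two hypotheses, and let $V$ indicate the true one. By Fano's inequality, the conditional entropy of $V$ given $Y'$ is at most $2\beta^{1/2}$. Lemma 1, applied to unperturbed data with an empty record and $s=1000m$, gives the same bound for the conditional entropy of $V$ given a batch $B$. The Bayes error of a binary decision is at most its conditional entropy.

By (12), $n_2=\lceil3000\sigma^2m+125\log(1/\delta)\rceil$ observations supply the batch except with probability $\beta^{1/2}$. Lemma 3 then yields a test whose error probabilities are uniformly at most $3\delta^{125}$.

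Apply these tests to all the candidates, using $n_2$ new observations. Output the first accepted candidate, or any candidate if none is accepted. The probability that any test errs is at most $3\delta^{25}\le\delta/4$. If none errs and the list meets $A_\theta$, then some candidate is accepted, and every accepted candidate has error at most $4r$. □

### 6·3. The results of §§ 3–5

*Proof of Theorems* 3 *and* 4. For Theorem 3, put $\alpha=2$ and $\varepsilon=0$. We use $n_0=\lfloor n/2\rfloor$ observations for a pilot and the other $n_1$ for estimation.

For $w\in\mathcal N_j$, an observation satisfies $|w^{\rm T}(X_i^{(j)}-\mu^{(j)})|>8$ with probability at most $1/8+\varepsilon\le1/4$. By Hoeffding's inequality and a union bound, the sample medians of all these projections are within 8 of $w^{\rm T}\mu^{(j)}$, except with probability $\exp(K-n_0/8)\le\delta/4$.

Let $\tilde\mu$ be the first point, in a fixed countable dense subset of $\Theta$, whose projections are all within 9 of these medians. If there is none, take the first point of the subset. With probability at least $1-\delta/4$, Condition 3 gives

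$$
\max_j\|\tilde\mu^{(j)}-\mu^{(j)}\|\le17c_0 .\tag{15}
$$

Condition on $\tilde\mu$, which takes countably many values. Restrict the model to distributions satisfying (15); if there are none, output $\tilde\mu$.

Round each coordinate of each remaining observation independently to a neighbouring integer, preserving its conditional mean. The sample space is now countable. Rounding preserves means and the independence of blocks, and does not increase total variation distances. The rounding error has variance at most $1/4$ in each unit direction.

Put $b_0=2+17c_0$. For a unit vector $w$, the variable $Z=w^{\rm T}(X^{(j)}-\tilde\mu^{(j)})$ satisfies $E|Z|^\alpha\le b_0^\alpha$ under every rounded uncontaminated law in the restricted model. The same bound holds under any two mixtures $P$ and $P'$ of these laws for block $j$. Split at $|Z|=b_0u$, and apply the Cauchy–Schwarz inequality to the bounded part. For every $u>0$, this gives

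$$
|E_PZ-E_{P'}Z|\le2b_0\{u^{1-\alpha/2}H(P,P')+u^{1-\alpha}\}.\tag{16}
$$

Maximizing over $w$ turns the left-hand side into the distance between the two block means.

For Theorem 3, let $u\to\infty$ in (16). Define an elementary observation to be a uniformly chosen block index together with a fresh copy of that block. For mixtures, its squared Hellinger distance is the average of the squared distances for the individual blocks. Thus Condition 1 holds with $\sigma^2=4b_0^2J$ and $\tau=0$.

Since the blocks are independent, we can form $\lfloor Jn_1/4\rfloor$ independent elementary observations by always taking the next unused copy of the chosen block. By (12) and $\log J\le K$, some block is exhausted with probability at most $Je^{-n_1/2}\le\delta/4$. For part (i), apply Theorem 1 with $\delta/2$ in place of $\delta$. For part (ii), apply Theorem 2. Their sample size conditions hold when $C$ is large enough, and the two exceptional events add at most $\delta/2$.

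For Theorem 4, let $H_0$ be the Hellinger distance between two uncontaminated mixtures, and $H_1$ the distance between the corresponding mixtures of observed laws. Then $H_0\le H_1+2(2\varepsilon)^{1/2}$, so $H_0^2\le2H_1^2+16\varepsilon$. Put $\eta=\varepsilon+n^{-1}\log(d/\delta)$ and $u=\eta^{-1/\alpha}$. Squaring (16) shows that the observed laws satisfy Condition 1 with

$$
\sigma^2=16b_0^2\eta^{1-2/\alpha},\qquad\tau^2=136b_0^2\eta^{2-2/\alpha}.
$$

Apply Theorem 1 with $\delta/2$ in place of $\delta$, so that $L$ is at most a constant multiple of $\log(d/\delta)$. Both $\sigma^2mL^2/n$ and $mL\tau^2$ are then bounded by a constant multiple of $m\eta^{2-2/\alpha}\log(d/\delta)$. By (5), this last quantity is at most $\delta^2/C^2$. The hypotheses of Theorem 1 therefore hold for large $C$, and adding the failure probability of (15) completes the proof. □

*Proof of Corollary* 1. Apply Theorem 3 with $J=1$ to the observations $X_iX_i^{\rm T}/v$, whose covariance is at most the identity by (6). Cases (a) and (b) follow from the nets described in § 3.

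For (c), take distinct $\Sigma,\Sigma'\in\mathcal U$ and put $\Delta=(\Sigma')^{-1}-\Sigma^{-1}$, which has at most $2S$ nonzero entries. Since $\Sigma-\Sigma'=\Sigma\Delta\Sigma'$,

$$
\mathrm{tr}\{(\Sigma-\Sigma')\Delta\}=\|\Sigma^{1/2}\Delta(\Sigma')^{1/2}\|_{\rm F}^2\ge M^{-2}\|\Delta\|_{\rm F}^2\ge M^{-4}\|\Delta\|_{\rm F}\|\Sigma-\Sigma'\|_{\rm F}.
$$

The restriction of $\Sigma-\Sigma'$ to the support of $\Delta$ thus retains at least a fraction $M^{-4}$ of its norm. The nets used for (b) verify Condition 3 with $c_0=2M^4$. □

## 7. Discussion

### 7·1. The sample size conditions

The term $K$ cannot be deleted from Theorem 3. For fixed $n$, Aden-Ali et al. (2026) show that the minimax error in the maximum norm grows polynomially with $d$ under a covariance bound. Without $K$, our theorem would give a polylogarithmic error. We do not claim that Condition 3 gives the smallest additive term for any particular class.

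We do not know whether the factor $\log^2d$ is necessary. It arises because Lemma 2 takes about $\log d$ steps, each of which either consumes a batch or adds Gaussian variance. For specific problems, including several cited in § 1, specialized estimators avoid this factor and remain sharper.

### 7·2. What the estimators require

The estimators use the class $\Theta$, the loss, the benchmark, the confidence level and the moment bound. They are obtained from a minimax theorem, so an efficient Gaussian algorithm need not yield an efficient heavy-tailed one. The conclusion is statistical: under the conditions of Theorem 3, and apart from the stated constants, logarithms and pilot cost, Gaussian noise is least favourable for every metric estimation problem about a mean.

## References

Aden-Ali, I., Cherapanamjeri, Y., Høgsgaard, M. M., Larsen, K. G. & Zhivotovskiy, N. (2026). Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms. *arXiv:* 2611.20176.

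Avella-Medina, M., Battey, H. S., Fan, J. & Li, Q. (2018). Robust estimation of high-dimensional covariance and precision matrices. *Biometrika* **105**, 271–84.

Bartl, D. & Mendelson, S. (2025). Uniform mean estimation via generic chaining. *arXiv:* 2502.15116.

Ben-David, S. & Blais, E. (2020). A tight composition theorem for the randomized query complexity of partial functions. In *Proc. 61st IEEE Symp. Foundations of Computer Science*.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Prob. Statist.* **48**, 1148–85.

Devroye, L., Lerasle, M., Lugosi, G. & Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44**, 2695–725.

Donoho, D. L. & Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19**, 633–67.

Gavinsky, D., Lee, T., Santha, M. & Sanyal, S. (2019). A composition theorem for randomized query complexity via max-conflict complexity. In *Proc. 46th Int. Colloq. Automata, Languages and Programming*.

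Gowers, W. T., Green, B., Manners, F. & Tao, T. (2025). On a conjecture of Marton. *Ann. Math.* **201**, 515–49.

Guo, D., Shamai, S. & Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Info. Theory* **51**, 1261–82.

Ke, Y., Minsker, S., Ren, Z., Sun, Q. & Zhou, W.-X. (2019). User-friendly covariance estimation for heavy-tailed distributions. *Statist. Sci.* **34**, 454–71.

Koltchinskii, V. & Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. *arXiv:* 2310.16129.

Kunisky, D. (2021). Hypothesis testing with low-degree polynomials in the Morris class of exponential families. In *Proc. 34th Conf. Learning Theory*.

Lee, Y. T., Shen, R. & Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. In *Proc. 34th Conf. Learning Theory*.

Lugosi, G. & Mendelson, S. (2019a). Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.* **47**, 783–94.

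Lugosi, G. & Mendelson, S. (2019b). Near-optimal mean estimators with respect to general norms. *Prob. Theory Rel. Fields* **175**, 957–73.

Lyons, T. J. & Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158**, 249–71.

Naor, A., Peres, Y., Schramm, O. & Sheffield, S. (2006). Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.* **134**, 165–97.

Peng, T., Prasadan, A. & Neykov, M. (2026). Robust mean estimation under star-shaped constraints with heavy-tailed noise. *arXiv:* 2604.05063.

Polyanskiy, Y. & Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. New York: Springer, pp. 211–49.

Sion, M. (1958). On general minimax theorems. *Pac. J. Math.* **8**, 171–6.
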